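# A Corrected Bootstrap Test for the Equality of Two Covariance Matrices in Arbitrary Dimension under Finite Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper constructs a randomized martingale correction of the jackknife multiplier bootstrap test of Chakraborty, Karmakar and Koul for the equality of two $p\times p$ covariance matrices. They proved the validity of their test for sub-exponential, non-degenerate kernels when $\log^7(np)=o(n)$. We show that its size can tend to one when $\log p$ is a power of $n$ larger than $1/3$. The corrected test has asymptotically exact size for every dimension and every correlation structure, under marginal moment conditions alone. With sub-exponential tails, the null distribution of its p-value is exponentially close to uniform in total variation. Under the null and every alternative, this p-value agrees asymptotically with the bootstrap p-value computed from all but a vanishing fraction of the data, for $\log p$ up to $n^{1/3}$. With $4+\epsilon$ moments, the test is consistent at the optimal rate for $\log p$ up to $n$. Both ranges are stated up to powers of $\log n$. The results hold for general two sample U statistics of order two.

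*Keywords:* High dimensional U statistics, Martingale approximation, Multiplier bootstrap.
*2020 MSC:* Primary 62H15, Secondary 62G09

## 1. Introduction

Comparing two covariance matrices through the largest entrywise difference of their estimates is a standard approach when the dimension $p$ exceeds the sample sizes $m,n$. Cai, Liu and Xia [1] calibrated such a statistic by an extreme value limit, and Chang, Zhou, Zhou and Wang [3] by a multiplier bootstrap.

Building on Chen [4], Chakraborty, Karmakar and Koul [2] proposed a jackknife multiplier bootstrap test, called the CKK test below, which allows unknown means and arbitrary correlations. Let $d=p(p+1)/2$. They assume comparable sample sizes and a non-degenerate kernel with sub-exponential norm at most $B$. Their Gaussian approximation has error $\{B^2\log^7(nd)/n\}^{1/6}$. When this tends to zero, they obtain asymptotic size $\alpha$ (Theorem 4.1 and Corollary 4.1 of [2]) and consistency at separation $\{B\log(nd)/n\}^{1/2}$ (Theorem 5.1 of [2]).

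For sums of independent vectors with arbitrary covariance, the limits of this approach are now known. Gao and Zhang [11] obtained a near $n^{-1/3}$ rate, and Lopes and Masini [16] a near $n^{-1/2}$ rate. Chernozhukov, Chetverikov, Kato and Koike [7] proved the sharp rate $(\log^3d/n)^{1/2}$ for bounded coordinates, with an extra factor $\log n$ in the sub-exponential case. For self-normalized sums with $q$ envelope moments, Chernozhukov and Chetverikov [5] found the sharp range $\log d=o(n^{(q-2)/(3q-2)})$. Koike [14] obtained near $n^{-1}$ accuracy under additional structure, and Deng [9] improved the one-sided error by inflating the critical value. The sample splitting tests of Kim and Ramdas [13] are valid in any dimension, at the price of a constant factor in the detectable signal.

In this paper we replace the CKK p-value by a corrected p-value $\hat p$ whose validity does not rest on a distributional approximation. For $m\asymp n$ and fixed moment constants, the results are as follows.

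1. **Size.** For every $d$, the null distribution of $\hat p$ is within $n\exp\{-n^{1/3}/(CB\log^2n)\}$ of the uniform distribution. If the kernel has only $q$ marginal moments, the error is $O(n^{1-q/3}\log^qn)$. These bounds are two-sided and need no non-degeneracy.
2. **Agreement.** With the same tuning, and under the tail and non-degeneracy conditions of [2], $\hat p$ differs by $o_P(1)$ from the CKK p-value computed from a fraction $1-o(1)$ of the data. This holds under every alternative, provided $\log^3(nd)\log^7n=O(n)$. The exponent 3 cannot be lowered.
3. **Consistency.** With another tuning, the size and consistency conclusions of [2] hold under their fourth moment condition alone, whenever $\log(nd)\log^4n=o(n)$.

Replicating a Gaussian payoff by a martingale is an idea from game-theoretic probability, see Shafer and Vovk [21]. Koning and van Meer [15] used such martingales to make tests sequential, and Martinez-Taboada and Ramdas [17] obtained valid, Gaussian-efficient inference for a bounded scalar mean. Our main tool, Theorem 3.1, achieves replication for a maximum of exponentially many coordinates with unknown covariance. Its smoothing function is a variant of the logistic one in [7, 11]. The use of log-concavity and Fisher information to control derivatives appears in [16], and an entropy argument appears in [7]. The leave-two-out step is adapted from the theory of algorithmic stability [10].

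Section 2 fixes notation and Section 3 states the martingale approximation. Section 4 describes the test, its size and its agreement with the CKK test. Section 5 treats consistency, and Section 6 discusses limitations. Auxiliary lemmas are in Section 7 and the main proofs are in the Appendix.

## 2. Notation

For $x\in\mathbb R^d$, $\|x\|$ is the maximum norm and $|x|_1$ the $\ell_1$ norm. For a real random variable $V$, $\|V\|_q$ is the $L^q$ norm and $\|V\|_{\psi_1}:=\inf\{t>0:\mathbb Ee^{|V|/t}\le2\}$. We write $D_v$ for the derivative in the direction $v$, and $t^\pm:=\max(\pm t,0)$. The letter $C$ denotes universal constants. The multipliers $e_i$ are i.i.d. $\mathcal N(0,1)$, independent of all else, and $\mathbb E_e,\mathbb P_e$ integrate over them only.

The samples are labelled so that $m\le n$, and $L:=\log(nd)$. We repeatedly use
$$\Big\|\max_{a\le d}|V_a|\Big\|_2\le 3\max_{a\le d}\|V_a\|_L .\tag{2.1}$$

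## 3. Martingale approximation result for the multiplier bootstrap

For $0<\kappa\le\beta$, $c\in\mathbb R$ and $x\in\mathbb R^d$, let
$$\phi_c(x):=\Big\{1+2e^{-\beta c}\sum_{a=1}^d\cosh(\beta x_a)\Big\}^{-\kappa/\beta}.$$
As a function of $c$, this is a continuous, strictly increasing distribution function (d.f.). Directly from the definition, $|\nabla\phi_c|_1\le\kappa$ and, for $\omega>0$,
$$\mathbf 1(\|x\|\le c)-\frac\kappa\beta\log(2d+1)\le\phi_c(x)\le\mathbf 1(\|x\|\le c+\omega)+e^{-\kappa\omega}.\tag{3.1}$$

Let $2\le M\le N$, and let $\xi_1,\dots,\xi_N,\eta_1,\dots,\eta_M$ be i.i.d. in $\mathbb R^d$. For $x_0\in\mathbb R^d$ and $0\le t\le N$, put $S_k:=x_0+\sum_{i\le k}\xi_i$ and
$$u_t(x):=\mathbb E_e\phi_c\Big(x+\sqrt{\tfrac{N-t}{M}}\sum_{i=1}^Me_i\eta_i\Big),\qquad H_k(c):=\int_0^1\nabla u_{k-1+r^2}(S_{k-1})\,dr.\tag{3.2}$$
Thus $u_N=\phi_c$, $|H_k(c)|_1\le\kappa$, and $H_k(c)$ does not involve $\xi_k,\dots,\xi_N$.

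**Theorem 3.1.** *Suppose $\|\xi_1\|\le\delta$ and $30\beta\delta\sqrt{N/M}\le1$. Then*
$$\mathbb E\max_{k\le N}\Big|u_k(S_k)-u_0(x_0)-\sum_{i\le k}H_i(c)^T\xi_i\Big|\le C\kappa\delta\log(4d+1)\big\{\log N+\sqrt{N/M}\big\}.$$
*If $\mathbb E\xi_1=0$, the same bound holds for $\mathbb E|u_0(x_0)-\mathbb E\phi_c(S_N)|$.*

**Remark 1.** The first assertion concerns the whole path of partial sums. It restricts neither the mean nor the covariance matrix of $\xi_1$, so it can be used under arbitrary alternatives.

## 4. Test Procedure

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples in $\mathbb R^p$, and let $h$ be a symmetric kernel with values in $\mathbb R^d$. We test
$$H_0:\ \mathcal D:=\mathbb Eh(X_1,X_2)-\mathbb Eh(Y_1,Y_2)=0.$$
For $h(x,y)=\mathrm{vec}\{(x-y)(x-y)^T\}/2$, where vec lists the upper triangular entries, this is the equality of the two covariance matrices. Let $g^X(x):=\mathbb Eh(x,X_2)-\mathbb Eh(X_1,X_2)$, and define $g^Y$ likewise.

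The tuning parameters are a truncation level $\tau>0$ and an integer $K$ with $5\le K\le m^{1/5}$. Let $h^\tau$ be $h$ with every coordinate clipped to $[-\tau,\tau]$. A superscript $\tau$ on any quantity means that $h^\tau$ replaces $h$.

Let $M:=\lfloor m/\{K(K+5)\}\rfloor$ and $N:=KM$. Form $N+5M$ disjoint *cells*, each with $K$ of the $X$'s and $\lfloor Kn/m\rfloor$ of the $Y$'s. The cells are i.i.d. The main group $I_0$ consists of the first $N$ cells $Z_1,\dots,Z_N$. The others form five groups $I_1,\dots,I_5$ of $M$ cells each. The two sample sizes $m',n'$ in $I_0$ satisfy
$$m'=KN\ge m/4,\qquad m/n\le m'/n'\le1,\qquad \min(m'/m,\,n'/n)\ge1-7/K.$$

For a set $I$ of cells, let $U(I)$ be the average of $h$ over pairs of distinct $X$'s in $I$, minus the corresponding average for the $Y$'s. For disjoint $I,I'$, define $U(I,I')$ in the same way from pairs with one member in each set.

The CKK statistic of the main group and its bootstrap version are
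$$T:=\frac{\sqrt{m'}}2U(I_0),\qquad T^{JK}:=\frac1{\sqrt{m'}}\sum_{i\le m'}e_i\hat g^X_i-\frac{\sqrt{m'}}{n'}\sum_{i\le n'}e_{m'+i}\hat g_i^Y.$$
Here $\hat g^X_i$ is the average of $h(X_i,X_l)$ over $l\ne i$ minus its average over all pairs, both within $I_0$, and $\hat g_i^Y$ is analogous. Let $G_B(c):=\mathbb P_e(\|T^{JK}\|\le c)$, with $(1-\alpha)$ quantile $c_B(\alpha)$. The CKK p-value is $p_B:=1-G_B(\|T\|)$.

Finally, put
$$\varpi:=\frac{\tau L\log n}{\sqrt m},\quad\omega:=K^9\varpi,\quad\kappa:=\frac K\omega,\quad\lambda:=\frac{\sqrt{m'}}{2N},\quad\delta:=8\lambda\tau,\quad\beta:=\frac1{30\delta\sqrt K}.$$
Then $\delta\le8K\tau/\sqrt m$ and $\kappa/\beta\le240K^{-13/2}/(L\log n)\le1$.

**A computing procedure for the corrected p-value.**

*Step 1.* For cells $z\notin I_1$, let $\xi(z):=\lambda\{2U^\tau(z,I_1)-U^\tau(I_1)\}$.

*Step 2.* For $j=2,3$, let $\hat G_j(c):=\mathbb E_e\phi_c\big(\sqrt K\sum_{z\in I_j}e_z\xi(z)\big)$. Define $-\infty=c_0<c_1<\dots<c_K=\infty$ by $\hat G_2(c_s)=s/K$.

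*Step 3.* Compute $H_k$ from (3.2) with $x_0=0$, $\xi_k=\xi(Z_k)$, and the vectors $\xi(z)$, $z\in I_3$, as the $\eta$'s. With $H_k(\pm\infty):=0$, let
$$\pi_{ks}:=(1-1/K)\{H_k(c_s)-H_k(c_{s-1})\},\qquad1\le s\le K.$$

*Step 4.* Using the untruncated kernel, let
$$\Lambda_k:=\lambda\{2U(Z_k,I_4)-U(I_4)\},\qquad\Delta:=\lambda\{U(I_4)+U(I_5)-2U(I_4,I_5)\}.$$
Put $Q_{ks}:=1/K+\sum_{i\le k}\pi_{is}^T\Lambda_i$. Let $\nu$ be the first $k$ with $\min_sQ_{ks}<1/(2K^2)$, or $N$ if there is none. Put
$$Q_s:=Q_{\nu s}+\sum_{i\le\nu}\pi_{is}^T\Delta .$$
Since $\sum_s\pi_{is}=0$, we have $\sum_sQ_s=1$.

*Step 5.* Draw $J\in\{1,\dots,K\}$ with probabilities proportional to $Q_s^+$. Draw $1-\hat p$ uniformly from $[(J-1)/K,J/K]$, and reject $H_0$ if $\hat p\le\alpha$.

One may regard $Q_s$ as the capital of a gambler who bets on $\|T\|$ falling in the $s$th bootstrap quantile interval. Under $H_0$ the bets are exactly fair, however inaccurate the bootstrap is. The stakes $\pi_{ks}$ never use $I_4$ or $I_5$, and this is why only marginal moments enter the size.

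Each result below uses only those of the following assumptions that it names. Conditions on $h_a$ refer to both $h_a(X_1,X_2)$ and $h_a(Y_1,Y_2)$, for all $a\le d$. All constants may depend on $m,n,d$.

(a) $\|h_a\|_q\le\mu_q$, for some $q\ge2$.

(b) $\|h_a\|_{\psi_1}\le B$.

(c) $\mathbb Eg^X_a(X_1)^2+(m/n)\mathbb Eg_a^Y(Y_1)^2\ge b>0$.

(d) $\mathbb E(|h_a|-\tau)^+\le\tau L/m$.

**Theorem 4.1.** *Suppose $H_0$ holds, and let $\rho$ be the total variation distance between the law of $\hat p$ and the uniform law on $[0,1]$. For every $d$, $\tau$ and $K$,*
$$\rho\le m\Big(\frac{Cq\mu_q}{\tau L\log n}\Big)^q\ \text{ under (a)},\qquad\rho\le m\exp\Big(-\frac{\tau L}{CB}\Big)\ \text{ under (b)}.$$
*In particular, these bounds apply to $\sup_\alpha|\mathbb P(\hat p\le\alpha)-\alpha|$.*

A p-value that ignores the data would also be uniform, so the next theorem is essential. Let $\theta:=\sqrt{m'}\mathcal D/2$, and let $G(c):=\mathbb P(\|T-\theta\|\le c)$ be the unknown d.f. that the bootstrap estimates.

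**Theorem 4.2.** *Suppose (b) holds and $\tau\ge2B\log n$. Let $\mathcal D$ be arbitrary. With probability at least $1-C/K$, for both $F=G$ and $F=G_B$,*
$$F(\|T\|-3\omega)-C/K\le1-\hat p\le F(\|T\|+3\omega)+C/K.\tag{4.1}$$
*If (c) also holds, then with probability at least $1-C/K$,*
$$|\hat p-p_B|\le C\big(1/K+\omega\sqrt{L/b}\big).\tag{4.2}$$

**Remark 2.** On the event (4.1), the corrected test rejects if $\|T\|\ge c_B(\alpha-C/K)+3\omega$ and accepts if $\|T\|<c_B(\alpha+C/K)-3\omega$.

Take $\tau=2B\log n$. The size error is then smaller than any power of $1/n$, uniformly in $d$. If $b$ is fixed and $K\to\infty$ slowly enough, (4.2) tends to zero whenever $B^2L^3\log^4n=o(m)$. This contains the regime $B^2L^7=o(m)$ of [2].

The following tuning requires no knowledge of $B$ or $\mu_q$.

**Corollary 4.1.** *Let $n=O(m)$, $K=\max(5,\lceil\log\log n\rceil)$ and $\tau=\max\{\log^2n,\ m^{1/3}/(L\log^2n)\}$.*

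*(i) Under $H_0$, for every $d$, we have $\rho\le m^{1-q/3}(Cq\mu_q\log n)^q$ under (a), and $\rho\le m\exp\{-m^{1/3}/(CB\log^2n)\}$ under (b).*

*(ii) If (b) and (c) hold with fixed $B,b$, and $L^3\log^7n=O(m)$, then $\hat p-p_B\to0$ in probability, uniformly in $\mathcal D$.*

The next result shows that a correction is necessary. It adapts to covariance matrices the skewed examples known for sums [7, 8].

**Proposition 4.1.** *Let $\log p\asymp m^\zeta$ with $1/3<\zeta<1/2$, and fix $\alpha\in(0,1)$. There are two populations with identity covariance matrices and uniformly bounded coordinates, satisfying (c) with fixed $b$, such that the CKK test based on two samples of size $m$ satisfies*
$$\mathbb P\big\{\|T\|>c_B(\alpha)+(\log p)/(4\sqrt m)\big\}\to1.$$

Thus no valid p-value can agree with $p_B$ in this range. Moreover, the tolerance $\omega$ in (4.1) cannot be of smaller order than $L/\sqrt m$ there. With $\tau=2B\log n$ it has this order, up to the factor $K^9\log^2n$.

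**Remark 3.** The proofs allow different kernels for the two samples. Using $h-\mathcal D_0$ for the first sample gives a test of $\mathcal D=\mathcal D_0$. Inverting it gives confidence sets for $\mathcal D$ whose coverage error obeys the bounds of Theorem 4.1.

## 5. Consistency

Exponential moments are not needed for power either. Let
$$\sigma^2:=\max_a\big\{\mathbb Eg_a^{X,\tau}(X_1)^2+(m'/n')\mathbb Eg_a^{Y,\tau}(Y_1)^2\big\}.$$
The variance of a linear projection is at most half that of the kernel, so $\sigma\le\mu_q$ under (a).

**Theorem 5.1.** *Suppose (d) holds and*
$$\sqrt{m'}\,\|\mathcal D\|/2\ge\sigma\big\{\sqrt{2\log(dK)}+\sqrt{2\log K}\big\}+3\omega.$$
*Then $\mathbb P(\hat p\le C/K)\ge1-C/K$.*

**Corollary 5.1.** *Suppose (a) holds for a fixed $q>2$, and $L(\log n)^{2q/(q-2)}=o(m)$. Take $\tau=\mu_q(m/L)^{1/q}$ and let $K\to\infty$ slowly enough. Then, for $\alpha\in(0,1)$, the size of the test tends to $\alpha$, and its power tends to one uniformly over $\|\mathcal D\|\ge3\mu_q\sqrt{L/m}$.*

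**Remark 4.** The moment condition (c′) of [2] gives (a) with $q=4$ and $\mu_4=B^{1/2}$. The separation above is then that of [2, Theorem 5.1]. The conditions of [2] on the ratio of the sample sizes, on non-degeneracy and on exponential tails are all dropped, and $B^2L^7=o(m)$ becomes $L\log^4n=o(m)$. The order $\sqrt{\log p/m}$ is optimal already for Gaussian samples [1].

## 6. Discussion

The correction separates the size of the test from the accuracy of the bootstrap. Size follows from a martingale identity, and approximation is needed only for power. Since the kernel is arbitrary, the results also cover the comparison of Kendall's tau matrices, an extension suggested in [2].

The test is randomized and depends on the order of the observations. Its agreement is with the CKK test on the main group, so the comparison is up to a vanishing fraction of the sample sizes. The powers of $K$ have not been optimized, and no claim is made about performance at moderate sample sizes.

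## 7. Some Useful Auxiliary Lemmas

Besides textbook inequalities, we use three known results.

- Marginals of log-concave functions are log-concave (Prékopa [19]).
- For real martingale differences $V_i$ and $q\ge2$, $\|\sum V_i\|_q^2\le(q-1)\sum\|V_i\|_q^2$ (Rio [20]).
- If $\Xi$ is centered Gaussian in $\mathbb R^d$ with all variances at least $b$, then $\mathbb P(c<\|\Xi\|\le c+t)\le t\{\sqrt{2\log(2d)}+2\}/\sqrt b$ (Nazarov's inequality [6]).

Write $x_{d+a}:=-x_a$ and $\Pi_t(x):=1+\sum_{j=1}^{2d}e^{\beta(x_j-t)}$, so that $\phi_t=\Pi_t^{-\kappa/\beta}$. For $1\le j\le2d$, define
$$W_j^t:=e^{\beta(x_j-t)}\Pi_t^{-1-\kappa/\beta},\quad W_0:=\Pi_c^{-1-\kappa/\beta},\quad W_j:=W_j^c,\quad W_{2d+j}:=\kappa\int_c^\infty W_j^t\,dt.$$
Since $\sum_{j=0}^{2d}W_j=\phi_c$ and $\partial_t\phi_t=\kappa\sum_jW_j^t$, we have $\sum_{j=0}^{4d}W_j=1$.

For a finite list of vectors $y_i\in\mathbb R^d$, put
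$$u:=\mathbb E_e\phi_c\Big(\cdot+\sum e_iy_i\Big),\quad w_j:=\mathbb E_eW_j\Big(\cdot+\sum e_iy_i\Big),\quad\mathcal I(x;v):=\sum_{j=0}^{4d}\frac{\{D_vw_j(x)\}^2}{w_j(x)}.$$

**Lemma 7.1.** *Let $\gamma:=3\beta$. For all $x,y,v\in\mathbb R^d$:*

*(i) $\mathcal I(x;v)\le\gamma^2\|v\|^2$ and $|D_v^2u(x)|\le\kappa\|v\|\sqrt{\mathcal I(x;v)}$.*

*(ii) $|D_v^2u(x+y)-D_v^2u(x)|\le2\kappa\|y\|e^{5\gamma\|y\|}\mathcal I(x;v)$.*

*(iii) If $\gamma\|y\|\le1/10$, appending $y$ to the list multiplies $\mathcal I(x;v)$ by a factor in $[1/8,8]$.*

*(iv) $\sum_i\mathcal I(x;y_i)\le2\log(4d+1)$.*

**Proof.** Every derivative of $W_j^t$ or $W_0$ is bounded by a constant multiple of the function itself, so we may differentiate under all integrals. Direct differentiation shows that each such function $W$ satisfies
$$|D_v\log W|\le\gamma\|v\|,\qquad D_v^2\log W\ge-\gamma^2\|v\|^2.$$
Both bounds pass to positive mixtures. Indeed, the first logarithmic derivative of a mixture is a weighted average of those of its components, and the second is a weighted average plus a variance.

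Moreover, $W_0$ is log-concave and $W_j^t(x)$ is log-concave in $(x,t)$. By Prékopa's theorem, every $w_j$ is log-concave. Hence $a_j(v):=D_v\log w_j$ and $b_j(v,y):=-D_vD_y\log w_j$ satisfy
$$|a_j(v)|\le\gamma\|v\|,\qquad0\le b_j(v,v)\le\gamma^2\|v\|^2.$$
We also have the identities
$$D_yu=-\kappa\sum_{j=1}^{2d}y_jw_j,\qquad D_vD_yw_j=w_j\{a_j(v)a_j(y)-b_j(v,y)\}.\tag{7.1}$$
In the first identity $y_j$ denotes a signed coordinate of $y$. Claim (i) follows from $\sum w_j=1$ and the Cauchy–Schwarz inequality.

Since $\sum_jD_v^2w_j=0$, (7.1) gives $\sum_jw_jb_j(v,v)=\mathcal I(x;v)$. Put $|z|_x^2:=\sum_jz_j^2/w_j(x)$. Using $b_j(v,y)^2\le b_j(v,v)b_j(y,y)$, we obtain
$$\sum_j|D_v^2w_j(x)|\le2\mathcal I(x;v),\qquad|D_vD_yw(x)|_x\le2\gamma\|y\|\sqrt{\mathcal I(x;v)}.\tag{7.2}$$
Therefore
$$|D_y\mathcal I|=\Big|\sum_j\frac{2D_vw_j\,D_vD_yw_j-(D_vw_j)^2a_j(y)}{w_j}\Big|\le5\gamma\|y\|\mathcal I,$$
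so that $\mathcal I(x+y;v)\le e^{5\gamma\|y\|}\mathcal I(x;v)$. By (7.1) and (7.2), $|D_yD_v^2u|\le2\kappa\|y\|\mathcal I$. Integrating along the segment proves (ii).

Next, $|\cdot|_x\le e^{\gamma\|y\|/2}|\cdot|_{x+y}$. Integrating the second bound of (7.2) thus gives
$$|D_vw(x+y)-D_vw(x)|_x\le(e^{3\gamma\|y\|}-1)\sqrt{\mathcal I(x;v)}.$$
Let $\tilde w:=\mathbb E_ew(\cdot+e_1y)$ with $\gamma\|y\|\le1/10$. Since $\mathbb E\exp(0.3|e_1|)<3/2$, the norm $|D_v\tilde w(x)|_x$ lies between $1/2$ and $3/2$ times $\sqrt{\mathcal I(x;v)}$. Also $1/2\le\tilde w_j/w_j\le2$. This proves (iii).

Finally, let $\mathbf m_j$ be the mean of $\mathbf e=(e_i)$ under the Gaussian law reweighted by $W_j(x+\sum e_iy_i)/w_j(x)$. Gaussian integration by parts gives $D_{y_i}w_j=w_j\mathbf m_{ji}$. By Jensen's inequality and $W_j\le1$,
$$\exp(\mathbf m_j^T\mathbf m_j)\le w_j^{-1}\mathbb E\exp(\mathbf m_j^T\mathbf e)=w_j^{-1}\exp(\mathbf m_j^T\mathbf m_j/2).$$
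Hence $\sum_i\mathcal I(x;y_i)=\sum_jw_j\mathbf m_j^T\mathbf m_j\le2\sum_jw_j\log(1/w_j)\le2\log(4d+1)$. ∎

Let $\bar g(I)$ be the average of $g^X$ minus the average of $g^Y$ over the observations in $I$. Hoeffding's decomposition reads
$$U(I)=\mathcal D+2\bar g(I)+\bar f(I),\qquad U(I,I')=\mathcal D+\bar g(I)+\bar g(I')+\bar f(I,I').\tag{7.3}$$
Here $\bar f$ is formed like $U$, from the completely degenerate part $f$ of the kernel in each sample. Let $|I|$ be the number of $X$'s in $I$. There are at least as many $Y$'s.

**Lemma 7.2.** *Let $q\ge2$.*

*(i) Under (a), $\|\bar f_a(I)\|_q\le Cq\mu_q/|I|$ and $\|\bar f_a(I,I')\|_q\le Cq\mu_q/\sqrt{|I||I'|}$. For $h^\tau$ these bounds always hold with $\tau$ in place of $\mu_q$.*

*(ii) Suppose (b) holds and $t\ge2B\log n$. Let $V_a$ be the average of $(|h_a|-t)^+$ over all pairs among $k\ge2$ observations of one sample. Then $\|V_a\|_q\le CqB/k$.*

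**Proof.** (i) The sum $\sum_l\sum_{i<l}f_a(X_i,X_l)$ is a martingale sum in $l$. Given $X_l$, the inner sum is a martingale sum in $i$. Apply Rio's inequality twice, with $\|f_a\|_q\le4\mu_q$. Cross pairs and the second sample are treated identically.

(ii) By Hoeffding's representation [12], $V_a$ is an average of means of $r=\lfloor k/2\rfloor$ independent terms. Jensen's inequality gives $\mathbb Ee^{rV_a/B}\le(1+2e^{-t/B})^r\le2$. ∎

**Lemma 7.3.** *Let $F$ be a continuous d.f., and let $\hat F$ be a random d.f. with $\mathbb E|\hat F(c)-F(c)|\le\epsilon$ for all $c$. Then $\mathbb E\sup_c|\hat F(c)-F(c)|\le2\sqrt\epsilon$.*

**Proof.** Let $k=\lceil\epsilon^{-1/2}\rceil$, and choose $t_j$ with $F(t_j)=j/k$. By monotonicity, the supremum is at most $1/k+\sum_{j=1}^{k-1}|\hat F(t_j)-F(t_j)|$. ∎

From now on, an event is called *likely* if its probability is at least $1-C/K$. Define
$$A:=\sqrt{m'}\,\bar g^\tau(I_0),\qquad G_0(c):=\mathbb E\phi_c(A).$$

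**Lemma 7.4.** *Under (d), for arbitrary $\mathcal D$, it is likely that*
$$G_0(\|\theta+A\|-2\omega)-C/K\le1-\hat p\le G_0(\|\theta+A\|+\omega)+C/K.\tag{7.4}$$

**Proof.** Given $I_1$, the vectors $\xi(z)$ are i.i.d. They are bounded by $\delta$, and so are their centered versions. We have $N/M=K$ and $\kappa K^2\varpi=K^{-6}$. Hence Theorem 3.1 applies with bound $CK^{-6}$, and both error terms in (3.1) are at most $C/K$.

*Step 1: comparing $\Lambda_i$ with $\xi_i$.* By (7.3),
$$\Lambda_i-\xi_i=(\Lambda_i-\Lambda_i^\tau)+2\lambda\{\bar f^\tau(Z_i,I_4)-\bar f^\tau(Z_i,I_1)\}-\lambda\{\bar f^\tau(I_4)-\bar f^\tau(I_1)\}.$$
The first term is independent of $\pi_{is}$. By (d), its coordinates have $L^1$ norm at most $6\lambda\tau L/m$. The second term is a martingale difference given $I_1,\dots,I_4$. By Lemma 7.2 and (2.1), the maximum norms of the second and third terms have $L^2$ norms at most $C\lambda\tau L/(K\sqrt M)$ and $C\lambda\tau L/(KM)$.

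Likewise, $\Delta$ is independent of all the $\pi_{is}$, and $\mathbb E|\Delta_a|\le C\lambda\{\tau L/m+\tau/(KM)\}$. Now use $|\pi_{is}|_1\le2\kappa$, $N\lambda=\sqrt{m'}/2$, $KM=m'/K$, and Doob's inequality for the second term. This gives
$$\mathbb E\max_k\Big|\sum_{i\le k}\pi_{is}^T(\Lambda_i-\xi_i)\Big|+\mathbb E\sum_{i\le N}|\pi_{is}^T\Delta|\le C\kappa K\varpi\le CK^{-6}.\tag{7.5}$$

*Step 2: comparing $\hat G_2$ with $\hat G_3$.* Multiplying the $\xi(z)$ by independent random signs $\varepsilon_z$ centers them and leaves $\hat G_j$ unchanged. Apply the second assertion of Theorem 3.1 given $I_1$. It shows that $\hat G_2(c)$ and $\hat G_3(c)$ are both within $CK^{-6}$, in conditional mean, of the continuous d.f. $\mathbb E[\phi_c(\sum_{z\in I_0}\varepsilon_z\xi(z))\mid I_1]$. By Lemma 7.3,
$$\mathbb E\sup_c|\hat G_2(c)-\hat G_3(c)|\le CK^{-3}.\tag{7.6}$$

*Step 3: locating $J$.* Let $u_k^s$ be $u_k(S_k)$ for $c=c_s$, with $u_k^0:=0$ and $u_k^K:=1$. It is nondecreasing in $s$, and $u_0^s=\hat G_3(c_s)$. Apply Theorem 3.1 given $I_1,I_2$, and combine it with (7.5) and (7.6). We find that
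$$\max_{k,s}\big|Q_{ks}-K^{-2}-(1-1/K)(u_k^s-u_k^{s-1})\big|+\max_s\sum_i|\pi_{is}^T\Delta|$$
has mean at most $CK^{-3}$. It is therefore likely to be at most $1/(4K^2)$. In that case $\nu=N$ and
$$0<Q_s\le\phi_{c_s}(S_N)-\phi_{c_{s-1}}(S_N)+2K^{-2}\quad\text{for all }s.$$
Sum this over the $s$ with $c_s+\omega<\|S_N\|$, and over those with $c_{s-1}\ge\|S_N\|$. By (3.1), both sums are at most $C/K$. Hence it is likely that $c_{J-1}<\|S_N\|\le c_J+\omega$, and then
$$\hat G_2(\|S_N\|-\omega)-1/K\le1-\hat p\le\hat G_2(\|S_N\|)+1/K.$$

Let $\bar\xi:=\mathbb E[\xi_1\mid I_1]=\lambda\{\mathcal D^\tau-\bar f^\tau(I_1)\}$. By (7.3), $S_N-N\bar\xi=A+\sqrt{m'}\bar f^\tau(I_0,I_1)$. So (d), Lemma 7.2 and (2.1) give
$$\mathbb E\|N\bar\xi-\theta\|+\mathbb E\|S_N-N\bar\xi-A\|\le CK\varpi.\tag{7.7}$$
Thus $\|S_N-\theta-A\|\le\omega$ is likely, which proves (7.4) with $\hat G_2$ in place of $G_0$.

*Step 4: replacing $\hat G_2$ by $G_0$.* Suppose first that $\|\theta\|\le16\sqrt N\omega/K^2$. Define $\hat G^\circ$ like $\hat G_2$, using $\xi(z)-\bar\xi$. Since $\phi_c$ is $\kappa$-Lipschitz, $\sup|\hat G_2-\hat G^\circ|\le\kappa\sqrt N\|\bar\xi\|$. By (7.7), this is likely to be at most $C/K$.

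Theorem 3.1 given $I_1$, together with (7.7) and the independence of $A$ and $I_1$, yields $\mathbb E|\hat G^\circ(c)-G_0(c)|\le CK^{-6}$. By Lemma 7.3, it is likely that $\sup|\hat G_2-G_0|\le C/K$.

Now suppose that $\|\theta\|>16\sqrt N\omega/K^2$. Since $N\ge m/(4K)\ge K^4/4$, we have $\|\theta\|\ge8\omega$ and $\|\theta\|\ge K^6\tau L$. On the other hand,
$$\mathbb E\|A\|\le C\tau\sqrt L,\qquad\mathbb E_e\Big\|\sqrt K\sum_{z\in I_2}e_z\xi(z)\Big\|\le C\tau\sqrt{KL}.$$
By Markov's inequality and (3.1), both $G_0$ and $\hat G_2$ are at least $1-C/K$ at the point $\|\theta\|/2$. It is also likely that $\|\theta+A\|-2\omega\ge\|\theta\|/2$. So (7.4) holds in this case too. ∎

## 8. Appendix

**Proof of Theorem 3.1.** Fix $x$ and $t<N$. Let $s^2:=(N-t)/M$, $L_0:=\log(4d+1)$ and $\varrho:=2L_0/(N-t)$. Add independent copies $\eta_{M+1},\eta_{M+2}$, and let $\mathbb E'$ integrate over them only. We first bound
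$$\Gamma_t(x):=\frac1M\sum_{i=1}^MD^2_{\eta_i}u_t(x)-\mathbb E'D^2_{\eta_{M+1}}u_t(x).$$

For $\mathcal A\subset\{1,\dots,M+2\}$, let $u^{\mathcal A}$ correspond to the list $(s\eta_i)_{i\in\mathcal A}$ in Lemma 7.1. Let $\iota_i$ be $\mathcal I(x;\eta_i)$ for the full list. The $\iota_i$ are exchangeable, and their sum is at most $M\varrho$ by Lemma 7.1(iv). Hence
$$\mathbb E\iota_i\le\varrho,\qquad\mathbb E\iota_i\iota_l\le\varrho^2\quad(i\ne l).\tag{8.1}$$
We have $\gamma s\delta\le1/10$. So if $\mathcal A$ omits at most four indices and $l\notin\mathcal A$, Lemma 7.1(i)–(iii) give, at $x$ and for every $i$,
$$|D_{\eta_i}^2u^{\mathcal A}|\le C\kappa\delta\sqrt{\iota_i},\qquad|D^2_{\eta_i}(u^{\mathcal A\cup\{l\}}-u^{\mathcal A})|\le C\kappa s\delta\,\iota_i.\tag{8.2}$$

Consider $D_{\eta_i}^2u^{\mathcal A}-\mathbb E'D^2_{\eta_{M+1}}u^{\mathcal A}$. Call it $R_i$ when $\mathcal A=\{1,\dots,M\}\setminus\{i\}$, and $R_{il}$ when $l$ is removed as well. By (8.1) and (8.2),
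$$\mathbb E\Big|\Gamma_t(x)-\frac1M\sum_iR_i\Big|\le C\kappa\delta s\varrho,\qquad\mathbb ER_i^2\le C\kappa^2\delta^2\varrho.$$
Both $R_i$ and $R_{il}$ have mean zero in $\eta_i$, and $R_{il}$ does not involve $\eta_l$. Thus, for $i\neq l$,
$$\mathbb ER_iR_l=\mathbb E(R_i-R_{il})(R_l-R_{li}).$$
Express $\mathbb E'$ through $\eta_{M+1}$ in the first factor and through $\eta_{M+2}$ in the second. Then (8.2) and (8.1) give
$$|\mathbb ER_iR_l|\le C(\kappa s\delta)^2\,\mathbb E(\iota_i+\iota_{M+1})(\iota_l+\iota_{M+2})\le C(\kappa\delta s\varrho)^2.$$
Consequently,
$$\mathbb E|\Gamma_t(x)|\le C\kappa\delta\big(s\varrho+\sqrt{\varrho/M}\big)\le\frac{C\kappa\delta L_0}{\sqrt{M(N-t)}}.\tag{8.3}$$

Now take $x=S_{k-1}$, which is independent of $\xi_k$ and the $\eta$'s, and let $t=k-1+r^2$. The heat equation $\partial_tu_t=-(2M)^{-1}\sum_iD_{\eta_i}^2u_t$ gives
$$\begin{aligned}\frac d{dr}u_t(x+r\xi_k)&=D_{\xi_k}u_t(x+r\xi_k)-\frac rM\sum_iD_{\eta_i}^2u_t(x+r\xi_k)\\&=D_{\xi_k}u_t(x)+r\,\mathcal M_k(r)-r\,\Gamma_t(x)+\mathcal R_k(r),\end{aligned}$$
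where $\mathcal M_k(r):=D_{\xi_k}^2u_t(x)-\mathbb E'D^2_{\eta_{M+1}}u_t(x)$. By Lemma 7.1(ii), with $\mathcal I$ corresponding to $u_t$,
$$|\mathcal R_k(r)|\le C\kappa\delta\Big\{\mathcal I(x;\xi_k)+\frac1M\sum_i\mathcal I(x;\eta_i)\Big\}.$$
Integrate over $r\in[0,1]$. The left side gives $u_k(S_k)-u_{k-1}(S_{k-1})$, and the first term on the right gives $H_k(c)^T\xi_k$.

For $k<N$, let $\xi_k$ play the role of $\eta_{M+1}$. Then (8.1), (8.2) and Lemma 7.1(iii) yield
$$\mathbb E|\mathcal R_k(r)|\le\frac{C\kappa\delta L_0}{N-k},\qquad\mathbb E\mathcal M_k(r)^2\le\frac{C\kappa^2\delta^2L_0}{N-k}.$$
Given the $\eta$'s, the integrals $\int_0^1r\mathcal M_k(r)\,dr$ are martingale differences. By Doob's inequality and (8.3), the steps $k<N$ contribute at most
$$C\kappa\delta\big\{\sqrt{L_0\log N}+L_0\sqrt{N/M}+L_0\log N\big\}.$$
The last step contributes at most $C\kappa\delta$, by Lemma 7.1(i). This proves the first assertion. The second follows by taking the conditional expectation given the $\eta$'s at $k=N$. ∎

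**Proof of Theorem 4.1.** Let $\mathcal F_k$ be generated by $I_1,\dots,I_4,Z_1,\dots,Z_k$. The vector $\pi_{is}\mathbf 1(i\le\nu)$ is bounded and $\mathcal F_{i-1}$-measurable. Also
$$\Lambda_i+\Delta=\lambda\{2U(Z_i,I_4)-2U(I_5,I_4)+U(I_5)\}$$
has conditional mean $\lambda\mathcal D=0$ given $\mathcal F_{i-1}$. Hence $\mathbb EQ_s=1/K$ exactly. Since $\sum_sQ_s=1$,
$$\rho=\frac12\sum_s\Big|\mathbb P(J=s)-\frac1K\Big|\le\frac12\mathbb E\sum_s\Big|\frac{Q_s^+}{\sum_jQ_j^+}-Q_s\Big|\le\sum_s\mathbb EQ_s^-.$$

Let $t_0:=1/(4K^2)$. By the definition of $\nu$, $Q_{\nu-1,s}\ge2t_0$. Therefore
$$Q_s^-\le\sum_{i\le N}\big(|\pi_{is}^T\Lambda_i|-t_0\big)^++\Big(\sum_{i\le N}|\pi_{is}^T\Delta|-t_0\Big)^+.$$
Put $r_q:=\max_a\max(\|\Lambda_{1a}\|_q,\,N\|\Delta_a\|_q)$. The vector $\pi_{is}$ is independent of $(\Lambda_i,\Delta)$, and $|\pi_{is}|_1\le2\kappa$. By Minkowski's inequality, $\pi_{is}^T\Lambda_i$ and $\sum_i|\pi_{is}^T\Delta|$ have $L^q$ norms at most $2\kappa r_q$. As $(x-t_0)^+\le x^qt_0^{1-q}$ for $x\ge0$,
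$$\rho\le Kt_0(N+1)(2\kappa r_q/t_0)^q\le m(8K^2\kappa r_q)^q.\tag{8.4}$$

By (7.3), $\Delta=\lambda\{\bar f(I_4)+\bar f(I_5)-2\bar f(I_4,I_5)\}$. Under (a), Lemma 7.2(i) and $\|\Lambda_{1a}\|_q\le6\lambda\mu_q$ give $r_q\le CKq\mu_q/\sqrt m$. This proves the first bound.

Under (b), $\|\Lambda_{1a}\|_q\le C\lambda qB$ for all $q\ge2$. In $\Delta$, split $h=h^t+(h-h^t)$ at $t=2B\log n$. Lemma 7.2(i) applies to the first part. For the second, each average in the definition of $\Delta$ is at most $C$ times the average of $(|h_a|-t)^+$ over all pairs of the same sample in $I_4\cup I_5$, so Lemma 7.2(ii) applies.

Thus $r_q\le CKqB\log n/\sqrt m$, and (8.4) gives $\rho\le m\{Cq B/(\tau L)\}^q$ for all $q\ge2$. Choose $q$ so that the expression in braces equals $e^{-1}$. If this $q$ is less than 2, the bound $me^{-q}$ exceeds one and holds trivially. ∎

**Proof of Theorem 4.2.** The tail bound $\mathbb P(|h_a|>t)\le2e^{-t/B}$ gives (d), and also $\|h_a-h_a^\tau\|_2\le2B/n\le\varpi$. By (7.3),
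$$T-\theta-A=\tfrac12\sqrt{m'}\{\mathcal D^\tau-\mathcal D+\bar f^\tau(I_0)+(U-U^\tau)(I_0)\}.$$
Lemma 7.2 and (2.1) therefore give $\mathbb E\|T-\theta-A\|\le C\varpi$.

Let $A^*$ be $T^{JK}$ with $g^{X,\tau}(X_i)$ and $g^{Y,\tau}(Y_i)$ in place of $\hat g_i^X$ and $\hat g_i^Y$. We claim that
$$\mathbb E\|T^{JK}-A^*\|\le C\varpi.\tag{8.5}$$
Consider the first sample. The difference $\hat g_i^{X,\tau}-g^{X,\tau}(X_i)$ is an average of bounded terms that are independent and centered given $X_i$, minus a centered U statistic. The martingale increments of the latter are at most $4\tau/m'$.

By Rio's inequality, each coordinate of this difference has $L^L$ norm at most $C\tau\sqrt{L/m'}$. Conditioning on the data, the corresponding multiplier sum has $L^L$ norm at most $C\tau L/\sqrt{m'}$.

The kernel $h-h^\tau$ contributes at most $2\sqrt{m'}V_a\max_i|e_i|$ to coordinate $a$, with $V_a$ as in Lemma 7.2(ii). The second sample is treated identically, and (2.1) yields (8.5).

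Next, $A$ is the sum of two independent sums of centered i.i.d. vectors bounded by $\delta$. Apply the second assertion of Theorem 3.1 to each in turn, with $M$ and $N$ both equal to its number of terms. The other sum is absorbed in $x_0$, in which the bound is uniform. This gives $\mathbb E|\mathbb E_e\phi_c(A^*)-G_0(c)|\le CK^{-6}$.

By the Lipschitz property of $\phi_c$, the same bound holds for $\mathbb E_e\phi_c(T^{JK})$ and for $\mathbb E\phi_c(T-\theta)$. By Lemma 7.3 and (3.1), it is likely that
$$F(c)-C/K\le G_0(c)\le F(c+\omega)+C/K\qquad\text{for all }c\text{ and }F\in\{G,G_B\}.$$
It is also likely that $\|T-\theta-A\|\le\omega$. Now (4.1) follows from Lemma 7.4.

For (4.2), we may assume $\omega\sqrt{L/b}\le1$. The conditional variance of $A_a^*$ is a sum of independent variables in $[0,4\tau^2/m']$. By (c) and $\|h_a-h_a^\tau\|_2\le\varpi$, its mean is at least $(\sqrt b-2\varpi)^2\ge b/2$. By Chernoff's bound, all $d$ conditional variances are at least $b/4$, except with probability $d\exp\{-bm'/(64\tau^2)\}\le1/n$.

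By (8.5), it is likely that $\mathbb P_e(\|T^{JK}-A^*\|>\omega)\le1/K$. On these events, Nazarov's inequality gives
$$\sup_c\{G_B(c+3\omega)-G_B(c-3\omega)\}\le C\omega\sqrt{L/b}+1/K.$$
Together with (4.1), this proves (4.2). ∎

**Proof of Corollary 4.1.** For (i), use $\tau L\ge m^{1/3}/\log^2n$ in Theorem 4.1. For (ii), we eventually have $\tau\ge2B\log n$, and $\omega\sqrt L=O(K^9/\sqrt{\log n})\to0$. ∎

**Proof of Proposition 4.1.** Let all coordinates be independent. Let $Y_{ij}$ be a random sign, and let $X_{ij}$ be $\sqrt{10}$ times a random sign times an independent Bernoulli$(1/10)$ variable. Then $X_{ij}^2$ has mean 1, variance 9 and skewness $8/3$, and (c) holds with $b=1/2$.

Write $\ell:=\log p$ and $\chi_j:=\sqrt m(\overline{X_j^2}-1)/3$, where bars denote sample means. Cramér's theorem [18, Chapter VIII] states that, for $0\le x=o(m^{1/4})$,
$$\mathbb P(\chi_j>x)=\{1+o(1)\}\{1-\Phi(x)\}\exp\{4x^3/(9\sqrt m)\}.$$
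For $x=\sqrt{2\ell}+\ell/(2\sqrt m)$ this gives $p\,\mathbb P(\chi_1>x)\to\infty$. Hence $\max_j\chi_j>x$ with probability tending to one.

We have $\frac23T_{jj}\ge\frac m{m-1}(\chi_j-\sqrt m\bar X_j^2/3)$. The first index maximizing $\chi_j$ does not depend on the signs, so $\bar X_j^2=O_P(1/m)$ at that index. Thus $\frac23\|T\|\ge x-O_P(m^{-1/2})$ with probability tending to one.

For the covariance kernel, $\hat g_i^X$ is $m/\{2(m-1)\}$ times the empirically centered version of $\mathrm{vec}\{(X_i-\bar X)(X_i-\bar X)^T\}$. Let $v_{jk}$ be the conditional variance of $\frac23T_{jk}^{JK}$. By Hoeffding's inequality, with probability tending to one all sample moments of order at most four are within $C\sqrt{\ell/m}$ of their means.

On this event, $v_{jk}=2/9+o(1)\le1/4$ for $j\ne k$. Using $X_{ij}^3=10X_{ij}$, we also get
$$v_{jj}=\tfrac19\big\{10\overline{X_j^2}-(\overline{X_j^2})^2\big\}+O(\ell/m)\le1+\frac{8\chi_j}{3\sqrt m}+\frac{C\ell}m.$$
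Let $y:=\sqrt{2\ell}+\ell/(4\sqrt m)$. Since $1/v\ge2-v$, the Gaussian tail bound yields
$$\mathbb P_e\big(\tfrac23\|T^{JK}\|>y\big)\le p^2e^{-2y^2}+2\sum_{j\le p}\exp\Big\{-\frac{y^2}2\Big(1-\frac{8\chi_j}{3\sqrt m}-\frac{C\ell}m\Big)\Big\}.$$
By Hoeffding's lemma, the right side has mean at most $p^{-2}+2p\exp(-y^2/2+C\ell^2/m)$, which tends to zero. Hence $\frac23c_B(\alpha)\le y$ with probability tending to one. The claim follows because $\frac32(x-y)=3\ell/(8\sqrt m)$. ∎

**Proof of Theorem 5.1.** Each $A_a$ is a sum of independent centered terms bounded by $4\tau/\sqrt m$, and its variance is at most $\sigma^2$. By Bernstein's inequality,
$$\mathbb P(|A_a|>\sigma\sqrt{2x}+\varpi)\le2e^{-x},\qquad0<x\le L.$$
Let $c_*:=\sigma\sqrt{2\log(dK)}+\varpi$. Taking $x=\log(dK)$, a union bound and (3.1) give $G_0(c_*)\ge1-C/K$.

Now take $x=\log K$ at a coordinate where $|\theta_a|=\|\theta\|$. Since $2\varpi\le\omega$, it is likely that $\|\theta+A\|-2\omega\ge c_*$. Lemma 7.4 completes the proof. ∎

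**Proof of Corollary 5.1.** Theorem 4.1 gives $\rho\le L\{Cq/(L\log n)\}^q\to0$. Condition (d) holds because $\mathbb E(|h_a|-\tau)^+\le\mu_q^q\tau^{1-q}=\tau L/m$. Choose $K\to\infty$ so slowly that $K\le\log n$ and
$$\frac{\omega}{\mu_q\sqrt L}=K^9(L/m)^{1/2-1/q}\log n\to0.$$
The threshold in Theorem 5.1 is then at most $\{\sqrt2+o(1)\}\mu_q\sqrt L$, whereas $\sqrt{m'}\|\mathcal D\|/2\ge\{3/2-o(1)\}\mu_q\sqrt L$. ∎
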